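# Exact second-order cone feasibility in subexponentially many arithmetic operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known bounds for interior-point methods and for polyhedral approximations of the second-order cone grow at least linearly with $\log\frac1\epsilon$. Deciding a general second-order cone problem may require a doubly exponentially small $\epsilon$, so these bounds become exponential, as are those of the algebraic methods.

We show that the only obstacle is to find the orders of magnitude of two numbers per cone. A path-following procedure, polynomial in the dimension and in $\log\log\frac1\epsilon$, takes a guess for these magnitudes and either solves the problem or partly refutes the guess. Combining it with a discrete search, we decide feasibility and boundedness of any problem with $r$ cones, $n$ variables, $m$ equations and integer data of length $L$ in $m^{O(1)}(n+\log L)^{O(\sqrt r)}$ operations. The algorithm is deterministic and needs no regularity assumption. Arithmetic operations are counted at unit cost, and no bound on bit complexity is claimed.

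**Keywords.** second-order cone optimization, exact feasibility, arithmetic complexity, path-following methods.

## 1 Introduction

Second-order cone optimization deals with problems of the form

$$\inf\ c^Tx\quad\text{s.t.}\quad Ax=b\ \text{ and }\ x\in\mathcal C=\mathbb L^{n_1}\times\dots\times\mathbb L^{n_r},\tag{1.1}$$

where $A$ is an $m\times n$ matrix and $\mathbb L^{d}=\{(t,y)\in\mathbb R\times\mathbb R^{d}\mid\|y\|\le t\}$. We allow $n_k=0$, so that a linear inequality counts as one cone.

Ben-Tal and Nemirovski [BTN01] showed that (1.1) can be approximated by a linear problem of size $O(n\log\frac1\epsilon)$, and that this order is optimal for polyhedral approximations of the cone. Glineur [Gli00] improved their construction and compared it with a direct interior-point method. Both complexity bounds in his Section 2.8 are polynomial in $\log\frac1\epsilon$. In his Section 2.9 he used a parabolic section of the cone to show that an accuracy $\epsilon$ on the cones gives no *a priori* guarantee on the optimal value.

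Chaining such parabolas shows how much accuracy a guarantee may require. The classical system

$$x_0=\tfrac12,\qquad x_k\ge x_{k-1}^2\quad(1\le k\le r),\qquad x_r=0$$

is infeasible, yet it can be satisfied up to an error $2^{-2^r}$. In general, therefore, the parameter of polynomial size is $\log\log\frac1\epsilon$.

Exact answers have so far come from real algebraic geometry. The general methods are exponential in $n$ [BPR06, PK97], including those with a $\log\log\frac1\epsilon$ dependence on the accuracy [Ren92]. The methods for few quadratic constraints take $n^{O(r)}$ arithmetic operations [Bar93, GP05]. Newton's method gives a $\log\log\frac1\epsilon$ bound for a single ball constraint [Ye94]. To our knowledge, no subexponential bound on the number of arithmetic operations was known when the number of cones is unrestricted. We prove such a bound.

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, or an elementary bit operation. We use no square roots and no rounding of real numbers.

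**Theorem 1.1.** *Let the data of (1.1) be integers of total binary length $L\ge2$. A deterministic algorithm decides in*

$$m^{O(1)}(n+\log L)^{O(\sqrt r)}$$

*operations whether (1.1) is infeasible, is unbounded, or has a finite infimum. In the last case, for any integer $j\ge0$, the infimum (attained or not) can be computed within $2^{-2^j}$ in $m^{O(1)}(n+j+\log L)^{O(\sqrt r)}$ operations.*

The method also applies to real data. Moreover, all of its superpolynomial work can be moved into a search that does no arithmetic on the data.

**Theorem 1.2.** *Let $A,b,c$ be real, $\rho\ge1$ and $0<\epsilon\le1$. Let $\ell\ge2$ be an integer such that $m$, $n$, $\rho$, $1/\epsilon$ and the absolute values of the data are at most $2^{2^\ell}$. Assume that (1.1) has a feasible solution of norm at most $\rho$. Then a point $\tilde x\in\mathcal C$ with*

$$\|A\tilde x-b\|\le\epsilon\quad\text{and}\quad c^T\tilde x\le c^Tx+\epsilon\ \text{ for every feasible $x$ with }\|x\|\le\rho$$

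*can be computed deterministically within either of the following bounds:*

a. *$(mn)^{O(1)}(r\ell)^{O(\sqrt r)}$ operations in total;*

b. *$(mn\ell)^{O(1)}$ operations on real numbers, together with $(r\ell)^{O(r)}$ bit operations for a discrete search.*

We also obtain short binary certificates for both feasibility and infeasibility (Corollary 3.1). Ramana's duality theory [Ram97] gives certificates made of real numbers.

The numbers we compute may have exponentially many digits, so these are not bounds in the Turing model. The related semidefinite feasibility problem is already as hard as comparing two integers given by arithmetic circuits [TV08].

The rest of the article has three parts. Section 2 solves a centering problem to doubly exponential accuracy. Section 3 deduces the two theorems above, and Section 4 states what remains open.

## 2 Centering to doubly exponential accuracy

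### 2.1 Principle

We attach to a central point two positive numbers per cone, one primal and one dual, which we call its *magnitudes*. The method has three ingredients.

a. **Cuts.** A guess for the magnitudes defines a path ending at the central point. If the magnitudes along this path stray from the guess, we learn an inequality on the true ones (Section 2.3). This resembles the cuts in Chubanov's method [Chu15, KT16].

b. **Long steps.** As long as they do not stray, the path can be followed in polynomially many steps, although its parameter covers a doubly exponential range (Sections 2.4 to 2.6). For linear optimization, long straight parts of the central path were exploited in [VY96, MT04], with bounds involving the logarithm of a condition number. Our bound comes from a rank argument.

c. **Search.** The cuts drive a search over integer exponents (Section 2.7). Removing a fixed fraction of the candidates at each query follows the work of Chen, Li and Yannakakis on $\ell_\infty$-contractions [CLY24]. Nesting such searches in groups of square-root size was done for contractions by Feodorov and Haslebacher [FH26]. Our cuts give a single index and do not come from a contraction, so we prove what we need.

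### 2.2 The centering problem

We work with a product $\mathcal K\subseteq\mathbb R^n$ of $r$ rotated cones

$$\{(w,y,z)\in\mathbb R\times\mathbb R^d\times\mathbb R\mid w\ge0,\ z\ge0,\ 2wz\ge\|y\|^2\},\qquad d\ge0 .$$

It is self-dual and has the self-concordant barrier $B(x)=-\sum_k\ln(w_kz_k-\frac12\|y_k\|^2)$. We put $N=2r\le n$.

Throughout Section 2, $\ell\ge2$ is an integer, $\Gamma=2^{2^\ell}\ge n$, and

$$f(x)=\tfrac12x^TQx+q^Tx\quad\text{with}\quad\Gamma^{-1}I\preceq Q\preceq\Gamma I\ \text{ and }\ \|q\|\le\Gamma .\tag{2.1}$$

Our goal is to approximate the minimizer $x^\star$ of $f+B$.

Let $X\in\operatorname{int}\mathcal K$, $\mu>0$ and $S=-\mu\nabla B(X)$. In a block $(w,y,z)$ of $X$, set $\theta=y/w$ and $\lambda=\mu w/(wz-\frac12\|y\|^2)$. Omitting the block index, we find

$$X=\Big(w,\ w\theta,\ \tfrac12w\|\theta\|^2+\frac\mu\lambda\Big),\qquad S=\Big(\tfrac12\lambda\|\theta\|^2+\frac\mu w,\ -\lambda\theta,\ \lambda\Big).\tag{2.2}$$

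Conversely, any $w>0$, $\lambda>0$ and $\theta$ define such a pair. The *magnitudes* of the pair form the vector

$$u=(w_1,\dots,w_r,\lambda_1,\dots,\lambda_r)\in\mathbb R^N .$$

Quotients and powers of such vectors are taken componentwise.

The pair $x^\star$, $s^\star=Qx^\star+q$ has the form (2.2) with $\mu=1$. Call its magnitudes $u^\star$. We have $x^{\star T}s^\star=N$, hence $\|x^\star\|^2/\Gamma\le N+\Gamma\|x^\star\|$. This gives $\|x^\star\|\le2\Gamma^2$ and $\|s^\star\|\le\Gamma^4$. By (2.2), each $u_i^\star$ and each $1/u_i^\star$ is bounded by a coordinate of $x^\star$ or $s^\star$. The integers

$$p_i^\star=\lfloor\log_2u_i^\star\rfloor\quad(1\le i\le N),\qquad p_0^\star=0$$

therefore lie in $[-H,H]$, where $H=2^{\ell+2}$. Each of them has $O(\ell)$ bits.

### 2.3 The path attached to a guess

A *guess* is an integer vector $p=(p_0,\dots,p_N)$ with $p_0=0$ and $|p_i|\le2H$. It defines $\hat u=(\hat w,\hat\lambda)$ by $\hat u_i=2^{p_i}$ for $1\le i\le N$.

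**Definition 2.1.** *An index $i\in\{0,\dots,N\}$ is a* cut *for $p$ if $p_i^\star-p_i<\max_j(p_j^\star-p_j)$.*

Let $a$ and $a^*$ be the vectors with blocks $(0,0,1/\hat\lambda_k)$ and $(1/\hat w_k,0,0)$. For $x\in\mathbb R^n$ and $\mu\ge1$, put

$$X=x+(\mu-1)a,\qquad S=Qx+q+(\mu-1)a^* .\tag{2.3}$$

Let $x(\mu)$ be the minimizer of the strongly convex function

$$\phi_\mu(x)=\frac{f(x)+(\mu-1)a^{*T}x}{\mu}+B(X).$$

Then $x(1)=x^\star$ for every guess. Since $\nabla\phi_\mu=S/\mu+\nabla B(X)$, the pair (2.3) at $x(\mu)$ has the form (2.2) for some $u=u(\mu)$ and $\theta=\theta(\mu)$.

Write $g=1/u-1/\hat u$ and $(\tau,\sigma)=\mu g+1/\hat u$. The blocks of $x=x(\mu)$ and $s=Qx+q$ are then

$$x=\big(w,\ w\theta,\ \tfrac12w\|\theta\|^2+\sigma\big),\qquad s=\big(\tfrac12\lambda\|\theta\|^2+\tau,\ -\lambda\theta,\ \lambda\big).\tag{2.4}$$

If primes refer to a second value $\mu'$, then

$$x^Ts'=\sum_k\big(\tfrac12w_k\lambda_k'\|\theta_k-\theta_k'\|^2+w_k\tau_k'+\sigma_k\lambda_k'\big).$$

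Expanding $(x-x')^T(s-s')\ge0$ gives the inequality on which the analysis rests:

$$\tfrac12\sum_k(w_k\lambda_k'+w_k'\lambda_k)\|\theta_k-\theta_k'\|^2\le(u-u')^T(\mu g-\mu'g').\tag{2.5}$$

Set $R=8N$ and $v=u/\hat u$.

**Lemma 2.1.** *Let $\mu\ge1$. If $v_i\le1/R$, then $i$ is a cut for $p$. If $v_i\ge R$ for some $i$, then $0$ is a cut for $p$.*

*Proof.* Let $\pi_i=u_i^\star/\hat u_i$ for $i\ge1$, $\pi_0=1$, and $M=\max_{i\ge0}\pi_i$. The right-hand side of (2.5) is nonnegative for $\mu'=1$. This reads

$$\sum_{i=1}^N\Big(\mu\frac{\pi_i}{v_i}+(\mu-1)v_i+\frac{v_i}{\pi_i}\Big)\le\sum_{i=1}^N\big(\mu+1+(\mu-1)\pi_i\big)\le2N\mu M .$$

Since $(\mu-1)v_i+v_i/\pi_i\ge\mu v_i/M$, we obtain $\pi_i\le2NMv_i$ and $v_i\le2NM^2$. Hence $\pi_i\le M/2$ in the first case and $\pi_0\le M/2$ in the second. The claim follows from $p_i^\star-p_i=\lfloor\log_2\pi_i\rfloor$. □

We call $\mu$ *regular* if $\frac1{2R}\le v_i\le2R$ for all $i$. From now on, $C$ denotes a bound of the form $(2r)^{O(1)}$, which may change from one occurrence to the next. Constants hidden in $O(\cdot)$ are absolute.

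### 2.4 Short and long steps

Let $\nu$ be the Newton decrement of $\phi_\mu$ at $x$. We say that $x$ is *close at $\mu$* if it lies in the domain of $\phi_\mu$ and $\nu^2\le\frac1{16}$. One linear system suffices to test this.

We use two standard facts on self-concordant functions [NN94], [Nes04, Section 4.1].

- From a close point, the Newton step stays in the domain and gives a decrement at most $2\nu^2$. The distance from a close point to the minimizer, in the local norm, is at most $2\nu$.
- If $\|X-X^\circ\|_{X^\circ}\le\delta<1$ in the local norm of $B$, then $X\in\operatorname{int}\mathcal K$. Moreover $\|\nabla B(X)-\nabla B(X^\circ)\|^*_{X^\circ}\le\frac\delta{1-\delta}$ and $\|\cdot\|_X^*\le\frac1{1-\delta}\|\cdot\|^*_{X^\circ}$.

Given $x$ and $\mu$, let $X,S$ be as in (2.3). Given also a reference $(u,\theta)$, let $X^\circ,S^\circ$ be the pair (2.2) for the same $\mu$. The *discrepancy* of $(x,\mu)$ from $(u,\theta)$ is the larger of $\|X-X^\circ\|_{X^\circ}$ and $\|(S-S^\circ)/\mu\|^*_{X^\circ}$.

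Since $\nabla^2\phi_\mu\succeq\nabla^2B(X)$, a discrepancy at most $\frac1{10}$ gives $\nu\le\frac{10}9(\frac1{10}+\frac19)<\frac14$. The point $x$ is then close.

To evaluate discrepancies we use, in each block, the primal and dual *shears*

$$\begin{aligned}(w,y,z)&\mapsto\big(w,\ y-w\bar\theta,\ z-\bar\theta^Ty+\tfrac12w\|\bar\theta\|^2\big),\\(\zeta,\eta,\lambda)&\mapsto\big(\zeta+\bar\theta^T\eta+\tfrac12\lambda\|\bar\theta\|^2,\ \eta+\lambda\bar\theta,\ \lambda\big).\end{aligned}$$

They preserve $B$ and the primal-dual inner product, and they fix $a$ and $a^*$ respectively. In (2.2) and (2.4) they replace $\theta$ by $\theta-\bar\theta$. We may thus assume that the reference has $\theta=0$. The squares of the two norms are then the sums over the blocks of

$$\frac{\Delta w^2}{w^2}+\frac{\lambda\|\Delta y\|^2}{w\mu}+\frac{\lambda^2\Delta z^2}{\mu^2}\qquad\text{and}\qquad\frac{w^2\Delta\zeta^2}{\mu^2}+\frac{w\|\Delta\eta\|^2}{\lambda\mu}+\frac{\Delta\lambda^2}{\lambda^2},\tag{2.6}$$

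where $X-X^\circ=(\Delta w,\Delta y,\Delta z)$ and $S-S^\circ=(\Delta\zeta,\Delta\eta,\Delta\lambda)$.

Put $\alpha=1/(40Rr)$.

**Lemma 2.2.** *Let $\mu'$ be regular and $1\le\mu\le\mu'\le(1+\alpha)\mu$. The discrepancy of $(x(\mu'),\mu)$ from $(u',\theta')$ is at most $\frac1{20}$.*

*Proof.* The only nonzero differences are $\Delta z=(\mu'-\mu)(1/\lambda'-1/\hat\lambda)$ and $\Delta\zeta=(\mu'-\mu)(1/w'-1/\hat w)$. By (2.6), both norms are at most $2R\alpha\sqrt r$. □

Now suppose that $\mu$ and $\mu^+=(1+\alpha)\mu$ are both regular. We measure the motion of the path between them by $\xi=\xi(\mu)\ge0$, where

$$\xi^2=\sum_i\frac{(u_i^+-u_i)^2}{u_iu_i^+}+\frac1{2\mu}\sum_k(w_k\lambda_k^++w_k^+\lambda_k)\|\theta_k^+-\theta_k\|^2 .$$

For these two values, the right-hand side of (2.5) equals

$$\alpha\mu(u^+-u)^Tg-\mu^+\sum_i\frac{(u_i^+-u_i)^2}{u_iu_i^+}.$$

Consequently

$$\xi^2\le\alpha(u^+-u)^Tg\le C .\tag{2.7}$$

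A small motion allows a long step along the secant.

**Lemma 2.3.** *There is a bound $C_1=(2r)^{O(1)}$ with the following property. Let $\mu$ and $\mu^+$ be regular, let $1/\mu\le\kappa\le1$, and put*

$$x_\kappa=x(\mu)-t\big(x(\mu^+)-x(\mu)\big),\qquad t=(1-\kappa)/\alpha .$$

*If $\kappa\ge C_1\xi(\mu)$, the discrepancy of $(x_\kappa,\kappa\mu)$ from $(u(\mu),\theta(\mu))$ is at most $\frac1{20}$.*

*Proof.* Shear so that $\theta(\mu)=0$. Formulas (2.3) are affine in $(x,\mu)$, and $\kappa\mu=\mu-t(\mu^+-\mu)$. In each block we therefore have

$$\begin{aligned}X-X^\circ&=-t\Big(w^+-w,\ \ w^+\theta^+,\ \ \tfrac12w^+\|\theta^+\|^2+\mu^+\big(\tfrac1{\lambda^+}-\tfrac1\lambda\big)\Big),\\ S-S^\circ&=-t\Big(\tfrac12\lambda^+\|\theta^+\|^2+\mu^+\big(\tfrac1{w^+}-\tfrac1w\big),\ \ -\lambda^+\theta^+,\ \ \lambda^+-\lambda\Big).\end{aligned}$$

Apply (2.6) with parameter $\kappa\mu$. By regularity and the definition of $\xi$, both norms are at most

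$$Ct\Big(\xi+\frac\xi{\sqrt\kappa}+\frac{\xi^2+\xi}\kappa\Big).$$

Since $t\le1/\alpha$ and $\xi\le C$, this is at most $C\xi/\kappa$. □

### 2.5 The path moves at few scales

The next theorem is the main step. It says that the path cannot move appreciably at more than about $N$ well-separated regular values. Its bound does not depend on $Q$, $q$ or $\Gamma$.

**Theorem 2.1.** *There is a bound $C_2=(2r)^{O(1)}$ with the following property. Let $\mu_1>\dots>\mu_{N+2}\ge1$ satisfy $\mu_j/\mu_{j+1}\ge\Lambda\ge1$. If all $\mu_j$ and $\mu_j^+$ are regular, then $\xi(\mu_j)\le C_2\Lambda^{-1/8}$ for some $j$.*

*Proof.* We mark by a bar the quantities at $\bar\mu=\mu_{N+2}$, and shear so that $\bar\theta=0$. For a regular $\mu\ge\bar\mu$, define two vectors of $\mathbb R^N$:

$$h(\mu)=u-\bar u,\qquad G(\mu)=\mu g-\bar\mu\bar g+\tfrac12\big((\lambda_k\|\theta_k\|^2)_k,\ (w_k\|\theta_k\|^2)_k\big).$$

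Inequality (2.5) for $\mu$ and $\bar\mu$ gives

$$\sum_k\hat w_k\hat\lambda_k\|\theta_k\|^2\le C\mu .\tag{2.8}$$

Thus $|h_i|\le C\hat u_i$ and $|G_i|\le C\mu/\hat u_i$. For any two regular values $\mu,\mu'\ge\bar\mu$, it follows that

$$|h(\mu')^TG(\mu)|\le C\mu .\tag{2.9}$$

We need a better bound when $\mu'<\mu$. Expanding $(x-\bar x)^T(s'-\bar s)+(x'-\bar x)^T(s-\bar s)$ with (2.4) gives

$$2(x-\bar x)^TQ(x'-\bar x)=h^TG'+h'^TG-\sum_k(w_k\lambda_k'+w_k'\lambda_k)\,\theta_k^T\theta_k' .\tag{2.10}$$

The left-hand side is written in the original coordinates, which is legitimate because shears preserve inner products. For $\mu'=\mu$ we get

$$0\le(x-\bar x)^TQ(x-\bar x)=h^TG-\sum_kw_k\lambda_k\|\theta_k\|^2\le C\mu .\tag{2.11}$$

By the Cauchy–Schwarz inequality and (2.11), the left-hand side of (2.10) is at most $C\sqrt{\mu\mu'}$ in absolute value. By (2.8), so is the last sum in (2.10). Also $|h^TG'|\le C\mu'$ by (2.9). Using these bounds when $\mu'\le\mu$, and (2.9) otherwise, we obtain

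$$|h(\mu')^TG(\mu)|\le C\min\big(\mu,\sqrt{\mu\mu'}\big).\tag{2.12}$$

Next we bound $h(\mu^+)^TG(\mu)=h^TG+(u^+-u)^TG$ from below, for $\mu$ and $\mu^+$ regular. Since $u^+-u\ge-u$,

$$(u^+-u)^TG\ge\mu(u^+-u)^Tg-C\bar\mu-\sum_kw_k\lambda_k\|\theta_k\|^2 .$$

The last sum is at most $h^TG$ by (2.11). With (2.7) and $\alpha\le1$, this yields

$$h(\mu^+)^TG(\mu)\ge\mu\,\xi(\mu)^2-C\bar\mu .\tag{2.13}$$

Consider finally the matrix

$$Z_{ij}=\mu_i^{-1/4}\mu_j^{-3/4}\,h(\mu_i^+)^TG(\mu_j),\qquad1\le i,j\le N+1 .$$

By (2.12), its off-diagonal entries are at most $C\Lambda^{-1/4}$ in absolute value. By (2.13), $Z_{jj}\ge\xi(\mu_j)^2-C/\Lambda$. But $Z$ has order $N+1$ and rank at most $N$, so it is not strictly diagonally dominant. Hence $\xi(\mu_j)^2\le C/\Lambda+NC\Lambda^{-1/4}$ for some $j$. □

### 2.6 Testing a guess

We first need a starting point. Choose $x^0$ with $w=\hat w$ and $y=0$ in every block. Choose its coordinates $z$ so that the last coordinate of the $k$-th block of $Qx^0+q$ equals $\hat\lambda_k$ for all $k$. The matrix of this linear system is a principal submatrix of $Q$, so $\|x^0\|\le\Gamma^{O(1)}$.

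For the reference $(\hat u,0)$ we have $\Delta w=\Delta\lambda=0$. The other differences in (2.6) are independent of $\mu$ and bounded by $\Gamma^{O(1)}$. The discrepancy is thus at most $\Gamma^{O(1)}/\sqrt\mu$. Hence $x^0$ is close at $\mu_{\max}=\Gamma^{c_0}$, where the absolute constant $c_0$ is taken to be a power of two.

To *visit* a value $\mu\in[1,\mu_{\max}]$ from a close point means the following.

- Apply Newton's method until $x(\mu)$ is known within Euclidean distance $\Gamma^{-c_1}$. Since $\nabla^2\phi_\mu\succeq I/(\mu\Gamma)$, a fixed number $O(\ell)$ of steps suffices.
- If $\mu=1$, stop with *success*.
- Otherwise read an approximation $\tilde v$ of $v$ from the coordinates of $x$ and $Qx+q$. If some $\tilde v_i<\frac3{4R}$, stop and return $i$. If some $\tilde v_i>\frac32R$, stop and return $0$.

We take the absolute constant $c_1\ge5$ large enough to meet two requirements.

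First, we require $|\tilde v_i-v_i|\le\frac1{4R}$. By Lemma 2.1, a returned index is then a cut. A value at which we do not stop is regular.

Second, using computed instead of exact points in Lemmas 2.2 and 2.3 must change the discrepancies by at most $\frac1{20}$. At a regular $\mu\le\mu_{\max}$, the vectors $u$ and $1/u$ are bounded by $\Gamma^{O(1)}$. So is $\theta$, by (2.5) with $\mu'=1$ and the bounds on $x^\star$ and $u^\star$. All the local norms involved are therefore at most $\Gamma^{O(1)}$ times the Euclidean norm. Since also $1/\alpha\le\Gamma^{O(1)}$, a suitable $c_1$ exists.

The procedure `Test`$(p)$ visits $\mu_{\max}$ and then repeats the following *round* until it stops.

a. Let $\mu^+$ be the last visited value. Visit $\mu=\max(1,\mu^+/(1+\alpha))$, starting from the last computed point. This point is close by Lemma 2.2.

b. For $d=1,2,4,\dots,\log_2\mu_{\max}$, put $\kappa=\max(2^{-d},1/\mu)$ and test whether the computed $x_\kappa$ is close at $\kappa\mu$. Take the largest $d$ that passes and visit the corresponding $\kappa\mu$. If none passes, put $d=0$ and stay at $\mu$.

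**Theorem 2.2.** *For every guess $p$, `Test`$(p)$ either returns a cut for $p$ or succeeds with a point $\tilde x\in\operatorname{int}\mathcal K$ such that $\|\tilde x-x^\star\|\le\Gamma^{-5}$. It solves $O(r^3\ell^2\log2r)$ linear systems of order at most $n$ and uses $(n\ell)^{O(1)}$ operations.*

*Proof.* Each round solves $O(\ell)$ linear systems, so it remains to count the rounds that are completed without stopping. We call the value $d$ chosen in such a round its *type*. There are $O(\ell)$ types.

In a completed round of type $d$, both $\mu$ and $\mu^+=(1+\alpha)\mu$ are regular. The value $\log_2\mu_{\max}$ did not pass, since it would have led to success. So the value $\max(1,2d)$ was tested and failed, and Lemma 2.3 gives

$$\xi(\mu)>2^{-2d-1}/C_1 .\tag{2.14}$$

If the next round is also completed, its value of $\mu$ is smaller by a factor $(1+\alpha)2^d$.

Choose an integer $K\ge16$ with $(1+\alpha)^{K/8}\ge2C_1C_2$. We can take $K=O(r^2\log2r)$. Suppose that more than $(N+1)K$ completed rounds have type $d$. Keeping every $K$-th of them, starting with the first, gives $N+2$ values to which Theorem 2.1 applies with $\Lambda=((1+\alpha)2^d)^K$. One of them satisfies

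$$\xi(\mu)\le C_2(1+\alpha)^{-K/8}2^{-dK/8}\le2^{-2d-1}/C_1,$$

which contradicts (2.14). Hence there are $O(r^3\ell\log2r)$ rounds. □

**Corollary 2.1.** *`Test`$(p^\star)$ succeeds.*

*Proof.* No index is a cut for $p^\star$. □

### 2.7 Searching for the magnitudes

The remaining task is combinatorial. We shall eliminate the unknown exponents in groups.

**Definition 2.2.** *Let $\emptyset\ne J\subseteq\{0,\dots,N\}$. A $J$-oracle is a procedure that, given $p\in\mathbb Z^J$, either ends the whole computation with a success of `Test` or returns $i\in J$ such that*

$$p_i^\star-p_i<\max_{j\in J}(p_j^\star-p_j).$$

Adding a constant to $p$ does not affect this condition. If $\max p-\min p>2H$, any index at which $p$ is largest is a correct answer. We can thus restrict attention to queries with $\max p-\min p\le2H$, and translate them as we wish.

In particular, `Test` provides a $\{0,\dots,N\}$-oracle. At the other extreme, a $\{0\}$-oracle has no correct index to return, so it must succeed.

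We need a counting routine.

**Lemma 2.4.** *Consider a Boolean formula of length $M\ge2$ in inequalities $a_j^Tx\le c_j$, where $a_j\in\mathbb Z^k$, $\|a_j\|_1\le2$ and the $c_j$ are integers of $O(h)$ bits. Its solutions in $\{0,\dots,2^h-1\}^k$ can be counted in $(Mh)^{O(k)}$ bit operations.*

*Proof.* Write $x=2^tx'+\beta$ with $\beta\in\{0,\dots,2^t-1\}^k$. The inequalities become

$$a_j^Tx'\le\big\lfloor(c_j-a_j^T\beta)/2^t\big\rfloor .$$

As $\beta$ varies, each right-hand side takes at most three values, separated by two hyperplanes. An arrangement of $2M$ hyperplanes in $\mathbb R^k$ has at most $(2M+1)^k$ cells, which bounds the number of distinct vectors of right-hand sides.

We keep the list of these vectors with their multiplicities. To pass from $t$ to $t+1$, we try the $2^k$ choices of the next binary digits and merge equal vectors. For $t=h$ we have $x'=0$, and the formula can be evaluated directly. □

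Translating and adding bounds extends the lemma to any box whose coordinates have $O(h)$ bits.

**Lemma 2.5.** *Let $J\neq\emptyset$ and $E$ be disjoint, with $|E|=k\ge1$. A call to a $J$-oracle can be implemented with $O(k^2\ell)$ calls to a $(J\cup E)$-oracle and $N^{O(1)}(k\ell)^{O(k)}$ bit operations.*

*Proof.* Let $p\in\mathbb Z^J$ be the query, with $\min p=0$ and $\max p\le2H$. The unknown number $\gamma=\max_{j\in J}(p_j^\star-p_j)$ lies in $[-H,H]$. Hence the unknown vector $e^\star=(p_i^\star-\gamma)_{i\in E}$ lies in $\mathcal B=\{-2H,\dots,2H\}^E$.

We give each vector of $\mathbb Z^E$ an extra coordinate $e_\circ=0$. For $i\in E\cup\{\circ\}$ we define the *sector*

$$\Sigma_i(e)=\Big\{e'\in\mathcal B\ \Big|\ e_i'-e_i=\max_{j\in E\cup\{\circ\}}(e_j'-e_j)\Big\}.$$

Note that $\Sigma_\circ(e)=\{e'\in\mathcal B\mid e'\le e\}$.

*The search.* Start with $V=\mathcal B$. While $V\ne\emptyset$, choose $e$ such that each of the $k+1$ sectors contains at least $|V|/(k+1)$ points of $V$, and query $(p,e)$. If the answer is $i\in E$, remove $\Sigma_i(e)$ from $V$. If the answer is in $J$, remove $\Sigma_\circ(e)$. Unless a success occurs, $V$ is empty after at most $1+k(k+1)\ln(4H+1)=O(k^2\ell)$ queries.

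*The answer.* Let $V'$ be the set obtained from $\mathcal B$ by making only the removals caused by answers in $E$. An answer $i\in E$ means that $e^\star\notin\Sigma_i(e)$, so $e^\star\in V'$.

The complement of a sector is closed under componentwise maximum. Hence $V'$ has a greatest element. This element was removed from $V$ by some query $(p,e)$ with an answer $j\in J$, and for that query $V'\subseteq\Sigma_\circ(e)$. We find a query with an answer in $J$ and with this inclusion by Lemma 2.4.

For this query $e^\star\le e$, so the maximum in Definition 2.2 over $J\cup E$ equals $\gamma$. Its answer $j$ thus satisfies $p_j^\star-p_j<\gamma$, and we return $j$.

*The choice of $e$.* We minimize over $\mathbb Z^E$ the function

$$\Psi(e)=\frac1{|V|}\sum_{e'\in V}\ \max_{j\in E\cup\{\circ\}}(e_j'-e_j)+\frac1{k+1}\sum_{i\in E}e_i .$$

We have $\Psi(0)\le2H$ and $\Psi(e)\ge-2H+\|e\|_\infty/(k+1)$. So a minimizer exists, and it satisfies $\|e\|_\infty\le4(k+1)H$.

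Lowering $e_i$ by one changes $\Psi$ by $|V\cap\Sigma_i(e)|/|V|-1/(k+1)$. Raising all coordinates in $E$ by one changes it by the same expression with $i=\circ$. A minimizer therefore has the required property.

To compute one, we use discrete midpoint convexity [Mur03]:

$$\Psi\big(\lfloor\tfrac{e+\tilde e}2\rfloor\big)+\Psi\big(\lceil\tfrac{e+\tilde e}2\rceil\big)\le\Psi(e)+\Psi(\tilde e).$$

Indeed, suppose that one of the maxima in $\Psi$ takes values $t$ and $\tilde t$ at $e$ and $\tilde e$. At the two rounded midpoints it is then at most $\lceil\frac{t+\tilde t}2\rceil$ and $\lfloor\frac{t+\tilde t}2\rfloor$ respectively.

This inequality is preserved when some coordinates are minimized out over a box, and in one variable it implies ordinary discrete convexity. Nested bisection thus finds a minimizer with $O(\ell+\log k)^k$ evaluations of $\Psi$.

Finally, the sum over $V$ in $\Psi$ is the number of pairs $(e',t)$ with $e'\in V$ and $1\le t\le\max_j(e_j'-e_j)$. Lemma 2.4 computes this number and $|V|$ in $(k\ell)^{O(k)}$ bit operations. □

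We can now assemble the algorithm.

**Theorem 2.3.** *Under assumption (2.1), a point $\tilde x\in\operatorname{int}\mathcal K$ with*

$$\|\tilde x-x^\star\|\le\Gamma^{-5}\quad\text{and}\quad f(\tilde x)\le\min_{\mathcal K}f+2r+1$$

*can be computed deterministically within either of the following bounds:*

a. *$n^{O(1)}(r\ell)^{O(\sqrt r)}$ operations;*

b. *$O(r^2\ell)$ calls to `Test` and $(r\ell)^{O(r)}$ further bit operations.*

*Proof.* Split $\{1,\dots,N\}$ into $\lceil N/k\rceil$ groups of size at most $k$, and apply Lemma 2.5 once per group. This turns `Test` into a $\{0\}$-oracle, which must succeed.

This oracle makes $O(k^2\ell)^{\lceil N/k\rceil}$ calls to `Test` and uses $N^{O(1)}(k\ell)^{O(k+N/k)}$ further bit operations. We take $k=\lceil\sqrt N\rceil$ for the first bound and $k=N$ for the second.

For $x\in\mathcal K$, convexity and $s^\star\in\mathcal K$ give

$$f(x)\ge f(x^\star)+s^{\star T}(x-x^\star)\ge f(x^\star)-2r .$$

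Moreover $f(\tilde x)\le f(x^\star)+\Gamma^{-1}+\Gamma^{-9}\le f(x^\star)+1$. □

## 3 Solving second-order cone problems

### 3.1 Approximate solutions

The map $(w,y,z)\mapsto(w+2z,\,w-2z,\,2y)$ sends a rotated cone onto the second-order cone of the same dimension. For a block $\mathbb L^0$ we use $(w,z)\mapsto w$ instead.

This gives an integer matrix $\Pi$ with $\Pi\mathcal K=\mathcal C$, such that every $x\in\mathcal C$ has a preimage in $\mathcal K$ of norm at most $\|x\|$. Replacing $A$ and $c$ by $A\Pi$ and $\Pi^Tc$, we may assume that the cone in (1.1) is $\mathcal K$. The dimension at most doubles and $r$ is unchanged.

*Proof of Theorem 1.2.* Put

$$\delta=\frac\epsilon{2\rho^2},\qquad U=\|c\|_1\rho+1+\frac{\|c\|_1^2}{2\delta}.$$

For a parameter $P\ge1$, consider

$$\psi(x)=c^Tx+\delta\|x\|^2+P\|Ax-b\|^2 .$$

Apply Theorem 2.3 to $(4r+2)\psi/\epsilon$, without its constant term. Assumption (2.1) holds with $\Gamma$ polynomial in $m$, $n$, $\rho$, $1/\epsilon$, $P$ and the largest absolute value of the data. We obtain $\tilde x\in\mathcal K$ with $\psi(\tilde x)\le\min_{\mathcal K}\psi+\epsilon/2$.

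If $x$ is feasible and $\|x\|\le\rho$, this gives $\psi(\tilde x)\le c^Tx+\epsilon$. Since $c^T\tilde x+\frac\delta2\|\tilde x\|^2\ge-\|c\|_1^2/(2\delta)$, we conclude that

$$c^T\tilde x\le c^Tx+\epsilon,\qquad\|\tilde x\|^2\le\frac{2U}\delta,\qquad\|A\tilde x-b\|^2\le\frac UP .\tag{3.1}$$

Take $P=U/\epsilon^2$, so that $\log_2\log_2\Gamma=\ell+O(1)$ suffices. The two bounds follow from Theorems 2.2 and 2.3. □

The norm bound in (3.1) does not depend on $P$. This is what makes exact answers possible.

### 3.2 Exact answers

We use the following standard separation bound.

**Fact.** *There is an absolute constant $c_2$ with the following property. Let $\mathcal S\subseteq\mathbb R^n$ be nonempty and defined by equations and inequalities of degree at most two, with integer coefficients of at most $\tau$ bits. Let $F$ be a polynomial of the same kind. If $\inf_{\mathcal S}F$ is finite and nonzero, its absolute value lies between $2^{-\tau2^{c_2n}}$ and $2^{\tau2^{c_2n}}$.*

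Indeed, quantifier elimination [BPR06, Theorem 14.16] describes $F(\mathcal S)$ by univariate polynomials with integer coefficients of $\tau2^{O(n)}$ bits. A finite infimum is a root of one of the nonzero ones, and Cauchy's bounds apply.

A number exceeding $2^{\tau2^{c_2n}}$ is produced by $O(n+\log\tau)$ squarings. We choose the large parameters below in this way.

*Proof of Theorem 1.1.* We treat the three questions in turn.

*Feasibility.* By the Fact applied to $\|x\|^2$, we can choose an integer $\rho$, with $\log\log\rho=O(n+\log L)$, such that a feasible problem has a solution of norm at most $\rho$.

If the problem is infeasible, $\|Ax-b\|^2$ has a positive minimum on the compact set $\{x\in\mathcal K\mid\|x\|^2\le4\rho^2\}$. By the Fact, this minimum exceeds $1/P$ for a known $P$ with $\log\log P=O(n+\log L)$.

Run the algorithm of Section 3.1 with $c=0$, $\epsilon=1$ and this $P$. By (3.1), the problem is feasible if and only if

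$$\|\tilde x\|^2\le4\rho^2\quad\text{and}\quad\|A\tilde x-b\|^2\le1/P .\tag{3.2}$$

Theorem 2.3 is used with $\ell=O(n+\log L)$, which gives the announced cost.

*Boundedness.* Suppose that the problem is feasible, with infimum $\omega$. The Fact provides an integer $W$ with $L2^{O(n)}$ bits such that $|\omega|<W$ whenever $\omega$ is finite. The problem is unbounded if and only if it stays feasible after adding $c^Tx\le-W$. This adds one cone and one equation, and increases $\log L$ by $O(n)$, so the same cost bound holds.

*Optimal value.* Suppose that $\omega$ is finite, and let $\epsilon=2^{-2^j-1}$. There is an integer $i$ with $\omega<i\epsilon\le\omega+\epsilon$. We do not know $i$, but we know that $|i|\le W/\epsilon+1$.

The problem stays feasible after adding $c^Tx/\epsilon\le i$. By the Fact, it then has a solution of norm at most a known integer $\rho$ with $\log\log\rho=O(n+j+\log L)$. This fixes $\delta$ and $U$. The compact set

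$$\{x\in\mathcal K\mid\|x\|^2\le2U/\delta,\ c^Tx/\epsilon\le i-2\}$$

contains no feasible point, because $(i-2)\epsilon<\omega$. By the Fact, $\|Ax-b\|^2>U/P$ on this set, for a known $P$ with $\log\log P=O(n+j+\log L)$.

With these parameters, (3.1) shows that $\tilde x$ lies outside this set and that

$$\omega-2\epsilon<(i-2)\epsilon<c^T\tilde x\le(i+1)\epsilon\le\omega+2\epsilon .$$

Thus $c^T\tilde x$ approximates $\omega$ within $2^{-2^j}$. □

### 3.3 Certificates

Let PosSLP be the problem of deciding whether an integer given by an arithmetic circuit is positive. An algorithm that makes polynomially many operations on integer input can be simulated in polynomial time with an oracle for PosSLP [ABKM09].

**Corollary 3.1.** *Consider the feasibility of (1.1) for integer data of length $L$.*

a. *Both feasibility and infeasibility have certificates of $O(r(n+\log L))$ bits that can be checked in polynomially many operations. In particular, the problem belongs to $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$.*

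b. *If $\mathrm P=\mathrm{NP}$, the problem can be decided in polynomially many operations.*

*Proof.* For the first claim, the certificate is a guess on which `Test` succeeds, for the centering problem used in the feasibility test above. Such a guess exists by Corollary 2.1. Any success yields a point for which (3.2) gives the correct answer.

For the second claim, use the search with $k=N$. Membership in $V$ and in a sector can be tested in polynomial time. If $\mathrm P=\mathrm{NP}$, Stockmeyer's approximate counting [Sto85] estimates $|V|$ and $|V\cap\Sigma_i(e)|$ within a factor two in deterministic polynomial time.

We look for an $e$ whose $N+1$ sector estimates are all at least $\frac1{4(N+1)}$ times the estimate of $|V|$. This is an NP search problem, and it has a solution by the proof of Lemma 2.5. Each query then removes at least a fraction $\frac1{16(N+1)}$ of $V$, so a success occurs after $O(r^2\ell)$ queries. □

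## 4 Concluding remarks

We have split the exact solution of second-order cone problems into a numerical part and a combinatorial part. The numerical part takes polynomially many arithmetic operations, whatever the number of cones and however degenerate the problem. The combinatorial part is a search for $2r$ short integers, which we carry out in subexponential time.

Some dependence on $\log\log\frac1\epsilon$ is unavoidable. From fixed integer data, $t$ operations only produce rationals with $2^{O(t)}$ digits. Approximating the optimal value $\sqrt2$ within $\epsilon$ therefore takes $\Omega(\log\log\frac1\epsilon)$ operations.

We have not obtained a polynomial bound on the total work. Such a bound would follow from a polynomial-time algorithm for the search problem of Definition 2.2, which makes no reference to cones. Conversely, Corollary 3.1 shows that ruling out a polynomial bound for feasibility would prove $\mathrm P\ne\mathrm{NP}$.

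The algorithm relies on exact arithmetic and has not been implemented. We do not expect it to compete with interior-point solvers at the accuracies tested in [Gli00].

Finally, our argument uses the fact that two magnitudes per cone determine the weight of $\theta$ in (2.5). We do not know an analogue for semidefinite blocks of order three or more, and the extension of Theorem 1.1 to semidefinite optimization is left open.
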